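\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[round]{natbib}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\mathds{1}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\eqd}{\stackrel{\mathcal{D}}{=}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
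\newtheorem{remark}[theorem]{Remark}

\title{Limits of Self-Normalization by Seminorms for Short Changes\\ in Locally Stationary Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-normalized tests for locally stationary time series rest on functionals whose limit factorizes into a pivotal random variable and the $L^2$-norm of the local standard deviation $\sigma$. It is shown that, for seminorms, a norm of this type is forced. If a seminorm of Gaussian noise has coefficient of variation at least $v$ under every variance profile, its mean is a weighted $L^2$-norm of $\sigma$ up to a factor $e^{C/v}$. The bound is dimension-free, and sharp up to the constant $C$. It yields the order of the detection boundary for ratios of two seminorms, for changes of height $a_n$ and width $c_n$ in independent Gaussian noise. Suppose that the level is controlled, and the coefficient of variation of the denominator is bounded away from zero, uniformly over standard deviations that vary by a factor of at most $R$ on the time scale $c_n$. With $r=\min\{R,c_n^{-1/2}\}$, a change with $nc_na_n^2=o\big(r^2\log(e/(c_nr^2))\big)$ leaves the statistic asymptotically unaffected, except at a vanishing fraction of locations, whereas a suitable statistic diverges above this order. For bounded $R$, this is the rate of multiscale tests. For $R\ge c_n^{-1/2}$, it is the polynomially slower rate of the self-normalized CUSUM test of Heinrichs (2025), which therefore cannot be improved within this class.
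\end{abstract}

\section{Introduction}\label{sec:intro}

Many changes of practical interest are temporary. A sensor fails for some minutes, or a physiological signal departs from its baseline and returns, and such events have to be told apart from noise whose strength varies over time as well. The usual framework for this problem is the additive model
\[
X_{i,n}=\mu(i/n)+\eps_{i,n},\qquad i=1,\dots,n,
\]
with \textit{locally stationary} errors \citep{dahlhaus1997,zhou2009}, in which one tests whether the mean function $\mu$ is constant. We refer to \cite{aue2013} for a review of change point analysis for time series.

The null distribution of the CUSUM statistic depends on the long-run variance. \textit{Self-normalization} removes this dependence by dividing by a second statistic, which has the right scale but remains random in the limit \citep{lobato2001,horvath2008,shao2010,shao2015}. Under local stationarity, the long-run variance is a function $\sigma^2(\cdot)$, and it is no longer clear what the right scale is. Building on \cite{heinrichs2021}, \cite{heinrichs2025} constructed a bivariate partial sum process with limit $\int_{[0,t]\times[0,s]}\sigma(x)\diff B(u,x)$, for a Brownian sheet $B$, and combined it with the identity
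\begin{equation}\label{eq:factor}
\sup_{s\in[0,1]}\bigg|\int_0^s\sigma(x)\diff W(x)\bigg|\eqd\bigg(\int_0^1\sigma^2(x)\diff x\bigg)^{1/2}\sup_{s\in[0,1]}|W(s)|,
\end{equation}
where $W$ is a Brownian motion. This gives a pivotal test for $\mu\equiv0$ and, if $\sigma$ is constant, a pivotal test for the constancy of $\mu$. More recently, \cite{heinrichs2026} used further functionals that are invariant under time changes, and obtained a conservative test against step functions for time-varying $\sigma$. In both works, the scale that cancels is the $L^2$-norm of $\sigma$.

For short changes, this approach is costly. Consider the local alternatives
\begin{equation}\label{eq:bump}
\mu_t(x)=a_n\,h\Big(\frac{x-t}{c_n}\Big),
\end{equation}
where $h\ge0$ is continuous, with support $[-1,1]$ and integral $1$, and $c_n\to0$. The detection boundary obtained in Section 3.1 of \cite{heinrichs2025} is $\sqrt n\,a_nc_n\asymp1$, that is, $a_n\sqrt{nc_n}\asymp c_n^{-1/2}$. In Gaussian white noise, the optimal boundary is $a_n\sqrt{nc_n}\asymp\sqrt{\log(1/c_n)}$ \citep{duembgen2001}. It is attained by multiscale statistics, which \cite{koehne2025} calibrate for locally stationary errors by a bootstrap. Like the CUSUM statistic, their statistic is a seminorm of the data. One may therefore hope to close the gap by replacing the supremum in \eqref{eq:factor} with a more sensitive seminorm, which factorizes with some other scale, such as $\sup_x\sigma(x)$.

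We show that there is no such seminorm. Our main result, Theorem \ref{thm:main}, states that a seminorm of Gaussian noise whose coefficient of variation is at least $v$ under all variance profiles has a weighted $L^2$-norm of $\sigma$ as its scale, up to a factor $e^{C/v}$. No exact factorization and no invariance under time changes is assumed.

We then consider arbitrary ratios of two seminorms, which may depend on $n$ and $c_n$. We require that the level is controlled and that the denominator remains random in the above sense, uniformly over independent Gaussian errors whose standard deviation varies by a factor of at most $R$ on the time scale $c_n$. For fixed $v$ and unknown location $t$, the best boundary in this class is
\begin{equation}\label{eq:boundary}
a_n\sqrt{nc_n}\asymp r\sqrt{\log\frac{e}{c_nr^2}},\qquad r=\min\{R,c_n^{-1/2}\}.
\end{equation}
Below it, every statistic of the class behaves as under the null hypothesis for most $t$, and above it, some statistic diverges. Thus, in terms of rates, self-normalization is free under stationarity. Its cost grows with $R$ until the rate of \cite{heinrichs2025} is reached, and it is incurred even when the actual variance is constant.

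We are not aware of earlier lower bounds of this kind. The closest results come from the theory of normed spaces. \cite{tikhomirov2018}, for unconditional norms, and \cite{paouris2018}, in general, proved that a norm on $\R^m$ concentrates at least as well as the maximum norm, up to constants, after a suitable linear transformation. From these works we take the idea of balancing partial derivatives before applying hypercontractivity in the manner of \cite{talagrand1994}. The general result of \cite{paouris2018} allows arbitrary linear maps, and their result for diagonal maps involves an unconditionality constant. A variance profile only multiplies blocks of coordinates by scalars, and \eqref{eq:factor} shows that this need not produce any concentration. Theorem \ref{thm:main} identifies an $L^2$-scale as the only obstruction. To obtain a bound that is free of the number and dimension of the blocks, we select blocks at random, a device also used by \cite{talagrand1995}.

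Section \ref{sec:scale} contains the main theorem and its version for the Brownian sheet. The detection boundary is derived in Section \ref{sec:detection}, and Section \ref{sec:conclusion} discusses the scope of the results. All proofs are collected in Section \ref{sec:proofs}.

In what follows, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the $L^2$-norm of a function and $\sd$ the standard deviation. The variables $g,g_1,g_2,\dots$ are independent and standard normal, and $C$ denotes positive absolute constants, which may differ between occurrences.

\section{The Scale of a Self-Normalizer}\label{sec:scale}

Let $E=E_1\oplus\dots\oplus E_m$ be an orthogonal decomposition of a finite-dimensional Euclidean space, and let $\xi$ be a standard Gaussian vector in $E$. We write $x_j$ for the component of $x\in E$ in the block $E_j$, and $\tau x=(\tau_jx_j)_{j\le m}$ for $\tau\in[0,\infty)^m$. The block $E_j$ represents the observations from one segment of time, and $\tau_j$ their standard deviation.

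Every seminorm $D$ on $E$ has the form $D(x)=\max_{f\in K}\langle f,x\rangle$, for a compact, convex and symmetric set $K$. Define
\[
M(\tau)=\ex[D(\tau\xi)],\qquad L(\tau)=\max_{f\in K}|\tau f|,\qquad w_j=\max_{f\in K}|f_j|.
\]
Here $M(\tau)$ is the scale of $D$ under the profile $\tau$, $L(\tau)$ is the Lipschitz constant of $x\mapsto D(\tau x)$, and $w_j$ is the largest response of $D$ to a unit vector in $E_j$.

\begin{assumption}\label{assump:random}
For some $v\in(0,1]$ and all $\tau\in[0,\infty)^m$, it holds that $\sd\big(D(\tau\xi)\big)\ge vM(\tau)$.
\end{assumption}

\begin{remark}\label{rem:assumption}
The assumption expresses that $D$ is a self-normalizer rather than a consistent estimator.
\begin{enumerate}
\item It holds whenever $D(\tau\xi)\eqd M(\tau)Z$ for a non-constant random variable $Z$ whose law does not depend on $\tau$. In this case, $v=1\wedge\sd(Z)$.
\item The coefficient of variation of a $\chi$-distribution with $\nu$ degrees of freedom is approximately $(2\nu)^{-1/2}$. In this sense, $D$ has at most $1/(2v^2)$ effective degrees of freedom under each profile.
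\end{enumerate}
\end{remark}

\begin{theorem}\label{thm:main}
Let Assumption \ref{assump:random} be satisfied. Then, for all $\tau\in[0,\infty)^m$,
\[
vM(\tau)\le L(\tau)\le\sqrt{\pi/2}\,M(\tau)\qquad\text{and}\qquad e^{-C/v}\sum_{j=1}^mw_j^2\tau_j^2\le L(\tau)^2\le\sum_{j=1}^mw_j^2\tau_j^2 .
\]
Conversely, for every $v\in(0,\frac34]$, there is a norm satisfying Assumption \ref{assump:random}, for which $L(1,\dots,1)^2\le8e^{-1/(32v)}\sum_jw_j^2$.
\end{theorem}

The essential statement is the lower bound on $L(\tau)^2$. It says that the squared sensitivities $w_j^2$ have to share a budget, which is set by the overall scale of $D$. The proof is based on two lemmas, neither of which requires Assumption \ref{assump:random}. The first one shows that the elements of $K$ are almost sparse on a random set of blocks.

\begin{lemma}\label{lem:thinning}
Let $\delta=(\delta_1,\dots,\delta_m)$ consist of independent Bernoulli variables with parameters $p_1,\dots,p_m$. For $\theta>0$, let $Q_\theta(\delta)=\max_{f\in K}\sum_j\delta_j(|f_j|\wedge\theta)^2$. Then,
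\[
\ex[Q_\theta(\delta)]\le L(\sqrt{p_1},\dots,\sqrt{p_m})^2+6\theta\,\ex[M(\delta)].
\]
\end{lemma}

The second one shows that a block which contributes little to the mean also contributes little to the gradient. We write $\nabla_jF$ for the component of $\nabla F$ in $E_j$.

\begin{lemma}\label{lem:influence}
For every seminorm $F$ on $E$ and every $j$,
\[
\ex|\nabla_jF(\xi)|\le\frac\pi2\Big(\ex\langle\xi_j,\nabla_jF(\xi)\rangle\;\ex[F(\xi)]\Big)^{1/2}.
\]
\end{lemma}

Since Theorem \ref{thm:main} is dimension-free, it carries over to the limit of the bivariate partial sum process. For a countable set $\Kc\subset L^2([0,1]^2)$, define
\[
D_\sigma=\sup_{f\in\Kc}\bigg|\int_{[0,1]^2}f(u,x)\sigma(x)\diff B(u,x)\bigg|,\qquad w(x)=\sup_{f\in\Kc}\|f(\cdot,x)\|.
\]
Weighted suprema, $L^p$-norms and H\"older seminorms of this limit are all of this form.

\begin{corollary}\label{cor:sheet}
Let $v\in(0,1]$, and suppose that $\ex[D_\sigma]<\infty$ and $\sd(D_\sigma)\ge v\,\ex[D_\sigma]$ for every positive Lipschitz function $\sigma$ on $[0,1]$. Then $w\in L^2([0,1])$, and for every such $\sigma$,
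\[
e^{-C/v}\|w\sigma\|\le\ex[D_\sigma]\le v^{-1}\|w\sigma\|.
\]
\end{corollary}

This is a converse to \eqref{eq:factor}. If $D_\sigma\eqd\lambda(\sigma)Z$ for all such $\sigma$, with an integrable and non-constant pivot $Z$, then $\lambda$ is equivalent to a weighted $L^2$-norm.

\section{Detecting Short Changes}\label{sec:detection}

A test for locally stationary time series has to work, in particular, in the model
\begin{equation}\label{eq:model}
X_{i,n}=\mu(i/n)+\sigma(i/n)\eta_i,\qquad i=1,\dots,n,
\end{equation}
with independent standard normal $\eta_i$, to which we restrict ourselves from now on. We identify functions with the vectors of their values at the points $i/n$, and write $X=\mu+\sigma\eta$.

Divide $[0,1]$ into $m$ \textit{cells} of equal length, with index sets $I_j=\{i:\frac{j-1}m<\frac in\le\frac jm\}$. For $R\in[1,\infty]$, let $\Sigma(m,R)$ be the set of continuous functions $\sigma$ that are linear on each cell and satisfy $1\le\sigma\le R$. Each of them yields errors that satisfy Assumption 1 of \cite{heinrichs2025}. The lower bound $1$ is only a normalization, as the statistics below are scale invariant.

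\begin{definition}\label{def:class}
For $v\in(0,1]$, the class $\Tc_n(m,R,v)$ consists of all statistics $T=N/D$, where $N$ and $D\neq0$ are seminorms on $\R^n$, such that for all $\sigma\in\Sigma(m,R)$,
\begin{enumerate}
\item[(a)] $\pr\big(T(\sigma\eta)>1\big)\le\frac12$,
\item[(b)] $\sd\big(D(\sigma\eta)\big)\ge v\,\ex[D(\sigma\eta)]$.
\end{enumerate}
\end{definition}

The critical value is absorbed into $N$, so that (a) holds for every test of level at most $\frac12$, however conservative. Numerator and denominator may be dependent. The class contains the statistic $\sup_s|V_n(s)|/\sup_s|H_n(s)|$, which \cite{heinrichs2025} uses to test for a constant mean, and whose form is recalled in \eqref{eq:VH} below.

\begin{proposition}\label{prop:member}
Let the block length of that statistic satisfy $b_n\to\infty$, $b_n^2=o(n)$ and $b_nm_n=o(n)$, and let its tuning parameters have the recommended values $t_0=\frac13$, $t_1=\frac23$. There are absolute constants $q,v>0$, such that the statistic, divided by $q$, belongs to $\Tc_n(m_n,\infty,v)$ for all large $n$.
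\end{proposition}

The ability of $T$ to react to a change within the $j$-th cell is measured by
\[
s_j=\max\{N(x)+D(x):|x|\le1,\ x_i=0\text{ for }i\notin I_j\}.
\]
Further, define
\[
\rho(m,R)=r\sqrt{\log(em/r^2)},\qquad r=R\wedge\sqrt m .
\]
This quantity increases with $R$, from $\sqrt{\log(em)}$ to $\sqrt m$.

\begin{theorem}\label{thm:lower}
For all $n,m,R,v$ and every $N/D\in\Tc_n(m,R,v)$,
\[
\frac1m\sum_{j=1}^ms_j\le\frac{e^{C/v}}{\rho(m,R)}\,\ex[D(\eta)].
\]
\end{theorem}

\subsection{The Detection Boundary for Local Alternatives}

We return to the alternatives \eqref{eq:bump}, with $a_n>0$, $c_n\to0$ and $nc_n\to\infty$. Let $m_n=\lceil1/c_n\rceil$, so that the variance may vary on the same time scale as the mean.

\begin{corollary}\label{cor:blind}
Let $T_n\in\Tc_n(m_n,R_n,v_n)$ and, with the constant $C$ from Theorem \ref{thm:lower}, suppose that
\[
a_n\sqrt{nc_n}=o\big(e^{-C/v_n}\rho(m_n,R_n)\big).
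\]
Then $T_n(\eta)=\Oc_\pr(1)$, and there are sets $U_n\subset[0,1]$, whose Lebesgue measure tends to $1$, such that
\[
\sup_{t\in U_n}\pr\big(|T_n(\mu_t+\eta)-T_n(\eta)|>\eps\big)\to0\qquad\text{for all }\eps>0.
\]
In particular, if $T_n(\eta)$ converges weakly to a continuous distribution, the asymptotic power at locations in $U_n$ equals the asymptotic size under $\sigma\equiv1$, for every critical value.
\end{corollary}

Some locations have to be excluded, because a statistic may be designed for one particular $t$. The next theorem gives matching upper bounds.

\begin{theorem}\label{thm:upper}
Let $\alpha\in(0,\frac12]$, and suppose that one of the following holds:
\begin{enumerate}
\item $v_n=\frac34$, $R_n$ is arbitrary, and $a_n\sqrt{nc_n}/\rho(m_n,R_n)\to\infty$;
\item $v_n\in(0,\frac34]$, $R_n=\infty$, and $\sqrt n\,a_nc_n/\max\big\{e^{-1/(96v_n)},\sqrt{c_n\log(1/c_n)}\big\}\to\infty$.
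\end{enumerate}
Then, for large $n$, there are $T_n\in\Tc_n(m_n,R_n,v_n)$, such that $\pr(T_n(\mu+\sigma\eta)>1)\le\alpha$ for every constant $\mu$ and every $\sigma\in\Sigma(m_n,R_n)$, while $T_n(\mu_t+\eta)\to\infty$ in probability, uniformly in $t\in[c_n,1-c_n]$.
\end{theorem}

For fixed $v\le\frac34$, Corollary \ref{cor:blind} and the first part establish the boundary \eqref{eq:boundary}. If $R_n\ge c_n^{-1/2}$, it reads $\sqrt n\,a_nc_n\asymp1$. By Proposition \ref{prop:member}, the test of \cite{heinrichs2025} is therefore rate-optimal in a class to which it belongs, provided that $b_n=o(nc_n)$.

The second part describes the transition from self-normalization to variance estimation, for $R_n=\infty$. By Corollary \ref{cor:blind}, improving the CUSUM rate by any power of $c_n$ requires $v_n=\Oc(1/\log(1/c_n))$. Conversely, $v_n=1/(48\log(1/c_n))$ already gives the rate of multiscale tests. In the terminology of Remark \ref{rem:assumption}, this rate requires the denominator to have $\log^2(1/c_n)$ effective degrees of freedom, up to a constant, under some profile, and this number suffices.

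\subsection{Fixed Functionals and the Onset of a Change}

Definition \ref{def:class} imposes conditions uniformly over a set of profiles that grows with $n$. For a functional that does not depend on $n$, a factorization for each fixed $\sigma$ is enough. Consider the Gaussian experiment that corresponds to the bivariate partial sum process,
\[
Y_n(f)=\sqrt n\int_{[0,1]^2}f(u,x)\mu(x)\diff u\diff x+\int_{[0,1]^2}f(u,x)\sigma(x)\diff B(u,x),
\]
for a fixed positive Lipschitz function $\sigma$. Given thresholds $\gamma_n\to\infty$ with $\gamma_n=o(\sqrt n)$, the first point of change may be estimated by
\[
\hat s=\inf\big\{s:|Y_n(f)|>\gamma_n\text{ for some }f\in\Kc\text{ that vanishes for }x>s\big\}.
\]

\begin{corollary}\label{cor:fixed}
Let $\Kc$ satisfy the assumptions of Corollary \ref{cor:sheet}, and let every $f\in\Kc$ have integral $0$. Then the following holds for almost every $t\in(0,1)$.
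\begin{enumerate}
\item If $\mu-\mu_t$ is constant, then $\sup_{f\in\Kc}|Y_n(f)|=D_\sigma+\Oc(\sqrt n\,a_nc_n)$.
\item If $\mu$ is a fixed bounded function, constant on $[0,t)$, with $\mu(s)-\mu(0)=\Oc((s-t)^\kappa)$ as $s\searrow t$ for some $\kappa\ge0$, then $\pr\big(\hat s\ge t+\eps(\gamma_n/\sqrt n)^{1/(\kappa+1)}\big)\to1$ for some $\eps>0$.
\end{enumerate}
\end{corollary}

The second part matches the upper bound in Section 3.2 of \cite{heinrichs2025}. Hence, in the limit experiment, no other detector of this kind improves the exponent $1/(\kappa+1)$.

\section{Conclusion}\label{sec:conclusion}

The $L^2$-norm of $\sigma$ enters self-normalized tests through a time change of Brownian motion. We have shown that a weighted version of it is the scale of every seminorm that remains random under all variance profiles. For ratios of seminorms, this determines the order of the detection boundary for short changes, as a function of the variation in $\sigma$ that the test has to tolerate.

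The lower bounds concern this class and not arbitrary tests. They do not cover suprema of locally normalized ratios \citep{cheng2024}, the non-convex denominators of \cite{heinrichs2021} and \cite{heinrichs2026}, or seminorms that change with $n$ and are justified only for each fixed $\sigma$. The statistics of Theorem \ref{thm:upper} serve to prove sharpness. They are tuned to $c_n$, conservative, and analyzed for independent Gaussian errors only. Finally, the norm that shows sharpness in Theorem \ref{thm:main} does not factorize exactly, and we do not know whether an exact factorization permits a better dependence on $v$.

\section{Proofs}\label{sec:proofs}

\subsection{Auxiliary Results}

Let $\xi'$ be an independent copy of $\xi$, and $\xi^{(s)}=s\xi+\sqrt{1-s^2}\,\xi'$ for $s\in[0,1]$. We use the following classical facts. For the first two, see \cite{chatterjee2014}, for the third, \cite{vershynin2018}, and for the last, \cite{ledoux1991}.
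\begin{itemize}
\item[(G1)] For Lipschitz $F$, $\var(F(\xi))=\int_0^1\ex\langle\nabla F(\xi),\nabla F(\xi^{(s)})\rangle\diff s\le\ex|\nabla F(\xi)|^2$.
\item[(G2)] Hypercontractivity: for bounded measurable $\phi$, $0\le\ex[\phi(\xi)\phi(\xi^{(s)})]\le(\ex|\phi(\xi)|^{1+s})^{2/(1+s)}$.
\item[(G3)] Sudakov--Fernique: if two centered, separable Gaussian processes satisfy $\ex(Y_a-Y_b)^2\le\ex(Y'_a-Y'_b)^2$ for all $a,b$, then $\ex\sup_aY_a\le\ex\sup_aY'_a$. In particular, if $z_1,\dots,z_J$ have mutual distances at least $d$, then $d\sqrt{\log J}\le C\,\ex\max_l\langle z_l,\xi\rangle$.
\item[(G4)] L\'evy's inequality: for a seminorm $F$ and independent symmetric random vectors $Y_j$, $\ex\max_jF(Y_j)\le2\,\ex F(\sum_jY_j)$.
\end{itemize}

\begin{proposition}\label{prop:basic}
Let $F\neq0$ be a seminorm with Lipschitz constant $L$, and $\bar F=\ex[F(\xi)]$.
\begin{enumerate}
\item $\sd(F(\xi))\le L\le\sqrt{\pi/2}\,\bar F$, and $\ex[F(\xi)^2]\le4\bar F^2$.
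\item $\pr(F(\xi)\le u\bar F)\le2u^{2/3}$ for all $u>0$.
\item $\ex[F(\tau\xi)]$ is non-decreasing in each $\tau_j\ge0$.
\item Let $N$ be another seminorm. If $\pr(N(\xi)>F(\xi))\le\frac12$, then $\ex[N(\xi)]\le91\bar F$. If $\ex[N(\xi)]\le\eps\bar F$, then $\pr(N(\xi)>F(\xi))\le\eps^{1/2}+2\eps^{1/3}$.
\end{enumerate}
\end{proposition}

\begin{proof}
There is a vector $f$ with $|f|=L$ and $F\ge|\langle f,\cdot\rangle|$. Together with (G1), this gives part 1. It also bounds the probability in part 2 by $u\bar F/L$. For $u\le\frac12$, Chebyshev's inequality gives the second bound $4L^2/\bar F^2$, and the smaller of the two is at most $(4u^2)^{1/3}$. For $u>\frac12$, there is nothing to prove. Part 3 holds because the expectation is convex and even in $\tau_j$.

Under the first condition of part 4, Markov's inequality gives $\pr(N(\xi)\le4\bar F)\ge\frac14$. Part 2, applied to $N$, yields $\ex[N(\xi)]\le4\cdot8^{3/2}\bar F\le91\bar F$. For the last claim, compare both $N(\xi)$ and $F(\xi)$ with $\eps^{1/2}\bar F$, using Markov's inequality and part 2.
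\end{proof}

\begin{proposition}\label{prop:max}
Let $v\in(0,\frac34]$ and $k(v)=\max\{1,\lfloor e^{1/(32v)}/4\rfloor\}$, so that $k(v)\ge e^{1/(32v)}/8$. For $k\le k(v)$ and $d_1,\dots,d_k\ge0$, the variable $Y=\max_ld_l|g_l|$ satisfies $\sd(Y)\ge v\,\ex[Y]$.
\end{proposition}

\begin{proof}
We may assume that all $d_l$ are positive. For $k=1$, the coefficient of variation is $\sqrt{\pi/2-1}>\frac34$. Let $k\ge2$, and let $\varphi$ be the standard normal density. With $u_l=y/d_l$, the density of $\log Y$ at $\log y$ is
\[
\sum_{l=1}^k2u_l\varphi(u_l)\prod_{j\neq l}\pr(|g|\le u_j).
\]
Mills' inequality gives $2u\varphi(u)\le(1+u^2)\pr(|g|>u)$. The events that only the $l$-th variable exceeds $y$ are disjoint, so the terms with $u_l^2\le4\log(2k)$ add up to at most $1+4\log(2k)$. Each other term is at most $e^{-u_l^2/4}\le1/(2k)$. Hence, the density is bounded by $\beta=2+4\log(2k)$.

Let $v'=\sd(Y)/\ex[Y]$. If $v'\le\frac14$, Chebyshev's inequality shows that $\log Y$ lies, with probability at least $\frac34$, in an interval of length $\log\frac{1+2v'}{1-2v'}\le6v'$. In any case, therefore, $v'\ge1/(8\beta)$. Finally, $k\le e^{1/(32v)}/4$ implies $8\beta\le1/v$.
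\end{proof}

\subsection{Proof of Lemma \ref{lem:thinning}}

Let $\phi(u)=(u\wedge\theta)^2$ for $u\ge0$. For every $f\in K$, we have $\sum_jp_j\phi(|f_j|)\le L(\sqrt{p_1},\dots,\sqrt{p_m})^2$. Let $\zeta_j$ be independent random signs. Symmetrization, followed by Jensen's inequality with $g_j\eqd\zeta_j|g_j|$, gives
\[
\ex\max_{f\in K}\sum_j(\delta_j-p_j)\phi(|f_j|)\le2\,\ex\max_{f\in K}\sum_j\zeta_j\delta_j\phi(|f_j|)\le\sqrt{2\pi}\;\ex\max_{f\in K}\sum_jg_j\delta_j\phi(|f_j|).
\]
Since $|\phi(|f_j|)-\phi(|f'_j|)|\le2\theta|f_j-f'_j|$, we can compare the last process with $2\theta\langle f,\delta\xi\rangle$, conditionally on $\delta$. By (G3), the right-hand side is at most $2\sqrt{2\pi}\,\theta\,\ex[M(\delta)]\le6\theta\,\ex[M(\delta)]$. \qed

\subsection{Proof of Lemma \ref{lem:influence}}

For $\eps>0$, the function $F_\eps(x)=\ex[F(x+\eps\xi)]$ is smooth, even and convex, with bounded gradient and bounded Hessian $H$. Let $P_j$ be the projection onto $E_j$. We use the rotation argument of Maurey and Pisier \citep{pisier1986}. For each $\omega$, the vector $\xi\sin\omega+\xi'\cos\omega$ and its derivative in $\omega$ are independent and standard Gaussian. As $\nabla_jF_\eps$ is odd, and hence centered, integration over $\omega\in[0,\frac\pi2]$ gives
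\[
\ex|\nabla_jF_\eps(\xi)|\le\ex|\nabla_jF_\eps(\xi)-\nabla_jF_\eps(\xi')|\le\frac\pi2\ex|P_jH(\xi)\xi'|\le\frac\pi2\ex\big[\tr(P_jH(\xi)^2P_j)^{1/2}\big].
\]
The matrix $H$ is positive semidefinite, and so is $\tr(H)H-H^2$. By the Cauchy--Schwarz inequality and Gaussian integration by parts, the last expectation is at most
\[
\big(\ex[\tr(P_jH(\xi)P_j)]\;\ex[\tr H(\xi)]\big)^{1/2}=\big(\ex\langle\xi_j,\nabla_jF_\eps(\xi)\rangle\;\ex\langle\xi,\nabla F_\eps(\xi)\rangle\big)^{1/2}.
\]
As $\eps\to0$, $\nabla F_\eps\to\nabla F$ boundedly and almost everywhere. The lemma follows from Euler's identity $\langle x,\nabla F(x)\rangle=F(x)$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

We first outline the argument. Suppose that $\sum_jw_j^2\tau_j^2$ exceeds $L(\tau)^2$ by a large factor $\Gamma$. By random selection, we find many blocks on which $D$ has a small mean and all elements of $K$ are almost sparse. On these blocks, we choose a profile under which each block is rarely important. Hypercontractivity then shows that the variance is smaller than the mean squared gradient by a factor $\log\Gamma$, and (G3) shows that the squared mean is larger by the same factor. Under this profile, the coefficient of variation is at most $C/\log\Gamma$.

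\medskip\noindent\textbf{Proof:} The comparison of $L$ and $M$ follows from Assumption \ref{assump:random} and Proposition \ref{prop:basic}, and the upper bound on $L(\tau)^2$ from the definitions. The converse statement follows from Proposition \ref{prop:max} for the maximum norm on $\R^{k(v)}$, with one-dimensional blocks, where $w_j=1$ and $L(1,\dots,1)=1$.

For the lower bound, discard the blocks with $w_j=0$ and rescale the others, so that $w_j=1$ for all $j$. This preserves Assumption \ref{assump:random}. By homogeneity, let $L(\tau)=1$, so that $\tau_j\le1$. Let $\Gamma=\sum_j\tau_j^2$, and assume that $\Gamma>e^{C_0/v}$ for a large absolute constant $C_0$. Then $\Gamma>e^{C_0}$ and $1/v\le\log\Gamma$. We will use finitely many inequalities of the form $Cv^{-a}\le\Gamma^b$, with fixed $a,b>0$, all of which hold if $C_0$ is large enough.

\medskip\noindent\textit{Step 1: Selection of blocks.} Let $\theta=\Gamma^{-1/20}$ and $p_j=\theta\tau_j^2$, so that $L(\sqrt{p_1},\dots,\sqrt{p_m})^2=\theta$. Since $|f_j|\le1$ on $K$, we have $Q_1(\delta)=L(\delta)^2$. For $y^2=\ex[L(\delta)^2]$, Lemma \ref{lem:thinning} with threshold $1$ and the bound $M\le L/v$ give $y^2\le1+6y/v$. Hence $y\le7/v$ and $\ex[M(\delta)]\le7/v^2$. A second application of the lemma gives $\ex[Q_\theta(\delta)]\le43\theta/v^2$. Moreover, $\sum_j\delta_j$ has mean $\theta\Gamma$ and variance at most $\theta\Gamma$. By the inequalities of Markov and Chebyshev, each of the following conditions on $S=\{j:\delta_j=1\}$ fails with probability at most $\frac14$:
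\[
\#S\ge\theta\Gamma/2,\qquad M(\id_S)\le28/v^2,\qquad Q_\theta(\id_S)\le\eps^2:=172\,\theta/v^2 .
\]
We fix a set $S$ that satisfies all three.

\medskip\noindent\textit{Step 2: Choice of the profile.} Let $\beta=2M(\id_S)/\#S$, and let $u$ minimize $M(u)-\beta\sum_ju_j$ among all $u\in[0,1]^m$ that vanish outside $S$. The minimum is at most $-M(\id_S)<0$, so that $\max_ju_j=1$ by homogeneity. Define $F(x)=D(ux)$ and $\bar F=M(u)$. Since $L(u)\ge1$, we have $\sqrt{2/\pi}\le\bar F\le M(\id_S)$. In particular,
\begin{equation}\label{eq:eps}
\eps\le\min\{1,v\bar F/10\}.
\end{equation}
Replacing $u_j$ by $(1-s)u_j$, for $s\in(0,1)$, minimality gives $\ex[F(\xi)-F(\xi-s\xi_j)]\le\beta s$. Dividing by $s$ and letting $s\to0$, we obtain $\ex\langle\xi_j,\nabla_jF(\xi)\rangle\le\beta$ by dominated convergence. By Lemma \ref{lem:influence} and Markov's inequality, for every $j$,
\begin{equation}\label{eq:rare}
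\pr\big(|\nabla_jF(\xi)|>\theta\big)\le\frac{\pi}{2\theta}\sqrt{\beta\bar F}\le88\,v^{-2}\theta^{-3/2}\Gamma^{-1/2}\le\Gamma^{-2/5}.
\end{equation}

Call a block $j$ \textit{heavy} for a vector $z$ if $|z_j|>\theta$, and \textit{light} otherwise. Wherever it exists, $\nabla F$ belongs to $uK=\{uf:f\in K\}$. Every $z\in uK$ satisfies $\sum_j(|z_j|\wedge\theta)^2\le Q_\theta(\id_S)\le\eps^2$. Hence, the light part of $z$ has norm at most $\eps$, and $z$ has at most $\theta^{-2}=\Gamma^{1/10}$ heavy blocks.

\medskip\noindent\textit{Step 3: The variance is small.} Let $A^2=\ex|\nabla F(\xi)|^2$, and let $U$ denote the heavy part of $\nabla F$. By (G2), H\"older's inequality and \eqref{eq:rare},
\[
\ex\big[|U_j(\xi)|\,|U_j(\xi^{(s)})|\big]\le\ex|U_j(\xi)|^2\;\Gamma^{-\frac25\cdot\frac{1-s}{1+s}}\le\ex|U_j(\xi)|^2\;\Gamma^{-(1-s)/5}.
\]
The integrand in (G1) is a positive semidefinite quadratic form in $\nabla F$, and is therefore at most twice the sum of its values at the heavy and the light part. Thus,
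\[
v^2\bar F^2\le\var(F(\xi))\le2\eps^2+2A^2\int_0^1\Gamma^{-(1-s)/5}\diff s\le2\eps^2+\frac{10A^2}{\log\Gamma}.
\]
In view of \eqref{eq:eps}, it follows that
\begin{equation}\label{eq:var}
v^2\bar F^2\le11A^2/\log\Gamma.
\end{equation}

\medskip\noindent\textit{Step 4: The mean is large.} By (G1) and \eqref{eq:eps}, $A\ge v\bar F\ge10\eps$. Further, $|\nabla F|^2\le\frac\pi2\bar F^2\le\frac\pi2A^2/v^2$. The event $\{|\nabla F(\xi)|\ge A/2\}$ contributes at least $\frac34A^2$ to $\ex|\nabla F(\xi)|^2$, so its probability is at least $v^2/3$.

We successively choose $J=\lceil\Gamma^{1/5}\rceil$ vectors $z_1,\dots,z_J\in uK$ of norm at least $A/2$, whose sets of heavy blocks are disjoint. As long as fewer than $J$ vectors have been chosen, they have at most $\Gamma^{3/10}$ heavy blocks in total. By \eqref{eq:rare}, one of these is heavy for $\nabla F(\xi)$ with probability at most $\Gamma^{-1/10}<v^2/3$. Hence, some value of $\nabla F$ can serve as the next vector.

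The heavy parts of $z_1,\dots,z_J$ are orthogonal and have norm at least $A/2-\eps\ge0.4A$. The mutual distances of the vectors are therefore at least $0.4\sqrt2A-2\eps\ge A/3$. Since $F\ge\max_l\langle z_l,\cdot\rangle$, (G3) yields $A^2\log\Gamma\le C\bar F^2$. Together with \eqref{eq:var}, this gives $\log\Gamma\le C/v$, where $C$ does not depend on $C_0$. For $C_0>C$, this is a contradiction. \qed

\subsection{Proof of Corollary \ref{cor:sheet}}

Let $\Kc=\{f_1,f_2,\dots\}$ and $L_\sigma=\sup_{f\in\Kc}\|f\sigma\|$. By monotone convergence, part 1 of Proposition \ref{prop:basic} holds for $D_\sigma$, with $L=L_\sigma$. In particular, $v\,\ex[D_\sigma]\le L_\sigma\le\|w\sigma\|$. Since $|D_{\sigma+\eps}-D_\sigma|\le\eps D_1$, the assumptions extend to non-negative Lipschitz functions.

For the lower bound, fix $\sigma$ and Lipschitz functions $\psi_1,\dots,\psi_J$ with values in $[0,1]$ and disjoint supports. We claim that
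\begin{equation}\label{eq:claim}
\sum_{j=1}^J\|f_j\psi_j\sigma\|^2\le e^{C/v}L_\sigma^2 .
\end{equation}
Indices with $L_{\psi_j\sigma}=0$ can be omitted. Let $\sigma_\tau=\sum_j\tau_j\psi_j\sigma$, and let $D^{(k)}$ be defined as $D$, with $\Kc$ replaced by its first $k$ elements. Then $D^{(k)}_{\sigma_\tau}$ is the maximum norm of $\sum_j\tau_jY_j$, for independent centered Gaussian vectors $Y_j\in\R^k$, and so it has the form considered in Theorem \ref{thm:main}. Its first two moments increase to those of $D_{\sigma_\tau}$. All these moments are continuous in $\tau$, so the convergence is uniform on the unit simplex by Dini's theorem, and the limiting mean is positive there. Hence, for large $k\ge J$, Assumption \ref{assump:random} holds with $v/2$. Theorem \ref{thm:main}, with $\tau=(1,\dots,1)$, gives \eqref{eq:claim}.

Now partition $[0,1]$ into measurable sets $A_1,\dots,A_J$, such that $\|f_j(\cdot,x)\|=\max_{l\le J}\|f_l(\cdot,x)\|$ on $A_j$. Given compact subsets of the $A_j$, we can choose each $\psi_j$ equal to $1$ on the corresponding subset. By inner regularity, \eqref{eq:claim} implies
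\[
\int_0^1\max_{l\le J}\|f_l(\cdot,x)\|^2\sigma^2(x)\diff x\le e^{C/v}L_\sigma^2\le\frac\pi2e^{C/v}\,\ex[D_\sigma]^2 .
\]
Letting $J\to\infty$ proves the lower bound, and $\sigma\equiv1$ shows that $w\in L^2([0,1])$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We raise the standard deviation from $1$ to at most $r$ on selected cells. On cells to which $D$ is very sensitive, the background noise is negligible, and Theorem \ref{thm:main} bounds their total sensitivity. Of the other cells, a random fraction $1/r^2$ can be raised without changing the order of $D$. By the level condition, the order of $N$ cannot increase beyond it either, which bounds the sensitivity to these cells.

\medskip\noindent\textbf{Proof:} Normalize $\ex[D(\eta)]=1$, and let $\Phi=N+D$ and $r=R\wedge\sqrt m$. Let $\psi_j$ be the continuous function that equals $1$ on the $j$-th cell, decreases linearly to $0$ on the adjacent cells, and vanishes elsewhere. Fix a residue class $\Jc\subset\{1,\dots,m\}$ modulo $3$. It suffices to bound $\frac1m\sum_{j\in\Jc}s_j$.

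The sets $\{\psi_j>0\}$, $j\in\Jc$, are disjoint. We apply the notation of Section \ref{sec:scale} to the corresponding blocks of coordinates and the seminorm $x\mapsto D(\sum_{j\in\Jc}\psi_jx)$. Thus, $M(\tau)=\ex[D(\sigma_\tau\eta)]$, where $\sigma_\tau=\sum_{j\in\Jc}\tau_j\psi_j$. Moreover, $L(1,\dots,1)$ is at most the Lipschitz constant of $D$, and hence at most $2$.

For $\tau\in[0,1]^\Jc$, the function $\sigma=1+(r-1)\sigma_\tau$ belongs to $\Sigma(m,R)$ and satisfies $\sigma\ge r\sigma_\tau$. Further, $|D(\sigma\eta)-(r-1)D(\sigma_\tau\eta)|\le D(\eta)$. By Proposition \ref{prop:basic}, with part 3 applied coordinatewise, conditions (b) and (a) give
\begin{align*}
vrM(\tau)&\le v\,\ex[D(\sigma\eta)]\le\sd(D(\sigma\eta))\le r\sd(D(\sigma_\tau\eta))+2,\\
r\,\ex[\Phi(\sigma_\tau\eta)]&\le\ex[\Phi(\sigma\eta)]\le92\,\ex[D(\sigma\eta)]\le92\,(1+rM(\tau)).
\end{align*}
Hence, for all $\tau\in[0,1]^\Jc$,
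\begin{align}
vM(\tau)&\le\sd(D(\sigma_\tau\eta))+2/r\le L(\tau)+2/r,\label{eq:I}\\
\ex[\Phi(\sigma_\tau\eta)]&\le Cv^{-1}\big(L(\tau)+1/r\big).\label{eq:II}
\end{align}
Finally, since $\psi_j=1$ on $I_j$, the seminorm $x\mapsto\Phi(\psi_jx)$ has Lipschitz constant at least $s_j$. Therefore,
\begin{equation}\label{eq:III}
\Phi(\psi_j\eta)\ge s_j|g_j|,\qquad j\in\Jc,
\end{equation}
for suitable independent standard normal variables $g_j$. Let $\theta=6/(vr)$, and split $\Jc$ into $\Jc_1=\{j:w_j>\theta\}$ and $\Jc_0=\Jc\setminus\Jc_1$.

\medskip\noindent\textit{Cells in $\Jc_1$.} If $\tau$ is supported on $\Jc_1$ and $\max_j\tau_j=1$, then $M(\tau)\ge\sqrt{2/\pi}\,\theta\ge4/(vr)$. By \eqref{eq:I}, $\sd(D(\sigma_\tau\eta))\ge vM(\tau)/2$. By homogeneity, Assumption \ref{assump:random} holds on $\Jc_1$ with $v/2$, and Theorem \ref{thm:main} gives $\sum_{j\in\Jc_1}w_j^2\le e^{C/v}$. From \eqref{eq:III} and \eqref{eq:II}, with $\tau$ the $j$-th unit vector, we obtain $s_j\le Cw_j/v$ for $j\in\Jc_1$. By the Cauchy--Schwarz inequality,
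\[
\frac1m\sum_{j\in\Jc_1}s_j\le\frac{e^{C/v}}{\sqrt m}\le\frac{e^{C/v}}{\rho(m,R)}.
\]

\medskip\noindent\textit{Cells in $\Jc_0$.} Let $\delta_1,\dots,\delta_m$ be independent Bernoulli variables with parameter $1/r^2$, independent of $\eta$, and let $\delta$ be their restriction to $\Jc_0$. Since $w_j\le\theta$ on $\Jc_0$, we have $Q_\theta(\delta)=L(\delta)^2$. For $y^2=r^2\,\ex[L(\delta)^2]$, Lemma \ref{lem:thinning} and \eqref{eq:I} give $y^2\le4+36v^{-2}(y+2)$, so that $y\le39/v^2$. By \eqref{eq:III}, (G4) and \eqref{eq:II},
\begin{equation}\label{eq:IV}
\ex\max_{j\in\Jc_0}s_j\delta_j|g_j|\le2\,\ex[\Phi(\sigma_\delta\eta)]\le\frac{C}{v^3r}.
\end{equation}
The function $z\mapsto\ex\max_{j\le m}z_j\delta_j|g_j|$ is convex and invariant under permutations. Hence, the left-hand side of \eqref{eq:IV} is at least
\[
\bigg(\frac1m\sum_{j\in\Jc_0}s_j\bigg)\,\ex\max_{j\le m}\delta_j|g_j|.
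\]
Choose $u$ with $\pr(|g|>u)=r^2/(2m)\le\frac12$. Then $\sqrt{\log(em/r^2)}\le Cu$, and the last maximum exceeds $u$ with probability $1-(1-\frac1{2m})^m\ge1-e^{-1/2}$. It follows that $\frac1m\sum_{j\in\Jc_0}s_j\le C/(v^3\rho(m,R))$, which completes the proof. \qed

\subsection{Proofs of the Remaining Results from Section \ref{sec:detection}}

We drop the index $n$ from $a_n,b_n,c_n,m_n$ and $R_n$. The following observation is used twice. Split $\{1,\dots,n\}$ into consecutive \textit{data blocks} of length $b=o(n/m)$ and a remainder. For $\sigma\in\Sigma(m,\infty)$, let $\sigma_j^*$ be its maximum on the $j$-th cell. By linearity, $\sigma\ge\sigma_j^*/2$ on one half of this cell. Thus, for large $n$, uniformly in $\sigma$, there are unions of data blocks $I_j'\subset I_j$ with
\begin{equation}\label{eq:half}
\#I_j'\ge\frac{2n}{5m}\qquad\text{and}\qquad\sigma(i/n)\ge\frac{\sigma_j^*}2\quad\text{for }i\in I'_j .
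\end{equation}

\medskip\noindent\textbf{Proof of Proposition \ref{prop:member}.}
Evaluating the integrals in the definitions of \cite{heinrichs2025} gives
\begin{equation}\label{eq:VH}
V_n(s)=\frac1{\sqrt n}\sum_{i\le ns}\Big(\frac s2-\frac in\Big)\chi'_iX_{i,n},\qquad H_n(s)=\frac1{\sqrt n}\sum_{i\le ns}\Big(\frac s2-\frac in\Big)\chi_iX_{i,n}.
\end{equation}
Up to rounding, $\chi'_i$ is $1$ on the first third of each data block, $\chi_i$ is $\frac12$ on the second and $-\frac12$ on the last third, and both vanish elsewhere. We only use that $|\chi_i|,|\chi_i'|\le1$ and that, for large $n$, $|\chi_i|\ge\frac13$ on at least half of each data block. Both $N=\sup_s|V_n(s)|$ and $D=\sup_s|H_n(s)|$ are seminorms of $X$.

Let $X=\sigma\eta$ and $d^2=\frac1n\sum_i\sigma^2(i/n)\le\frac2m\sum_j\sigma_j^{*2}$. Doob's inequality, applied separately to the terms with $\frac s2$ and $\frac in$, gives $\ex[N],\ex[D]\le3d$. For all $z\in[0,1]$, we have $(\frac12-z)^2+(\frac13-z)^2\id(z\le\frac23)\ge\frac1{72}$. Hence, by \eqref{eq:half},
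\[
\var(H_n(1))+\var(H_n(\tfrac23))\ge\frac1{72n}\sum_i\chi_i^2\sigma^2(i/n)\ge d^2/C .
\]
Thus $D\ge d|g|/C$, for a standard normal $g$. In particular, $\pr(D>6d)$ is bounded from below by an absolute constant, which proves (b). Moreover, $\ex[N]\le C\,\ex[D]$, so that (a) holds for $N/q$ and large $q$, by Proposition \ref{prop:basic}. \qed

\medskip\noindent\textbf{Proof of Corollary \ref{cor:blind}.}
Let $T_n=N/D$ with $\ex[D(\eta)]=1$, and $\Phi=N+D$. For large $n$, the restriction of $\mu_t$ to $I_j$ has Euclidean norm at most $a\sqrt{2nc}\,\max h$. It vanishes unless $t$ lies in an interval of length $\frac1m+2c\le\frac5m$. By the triangle inequality and Theorem \ref{thm:lower},
\[
\Delta_n:=\int_0^1\Phi(\mu_t)\diff t\le5a\sqrt{2nc}\,\max h\cdot\frac1m\sum_{j=1}^ms_j\to0 .
\]
The set $U_n=\{t:\Phi(\mu_t)\le\sqrt{\Delta_n}\}$ has measure at least $1-\sqrt{\Delta_n}$. By Proposition \ref{prop:basic}, $N(\eta)$ and $1/D(\eta)$ are bounded in probability, and so is $T_n(\eta)$. For $t\in U_n$, on the event $\{D(\eta)>\sqrt{\Delta_n}\}$,
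\[
|T_n(\mu_t+\eta)-T_n(\eta)|\le\frac{\sqrt{\Delta_n}\,(1+T_n(\eta))}{D(\eta)-\sqrt{\Delta_n}},
\]
and the right-hand side tends to $0$ in probability. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{thm:upper}.}
Choose an even block length $b=o(nc)$. Let $\chi_i$ be $1$ on the first and $-1$ on the second half of each data block. For $k\le m$ and $l\le k$, let the window $W_l$ be the union of the data blocks whose last index $i$ satisfies $\frac{l-1}k<\frac in\le\frac lk$. With $\bar x_j$ denoting the average of $x$ over $I_j$, define the seminorms
\[
N_0(x)=\sqrt{\frac nm}\Big(\max_j\bar x_j-\min_j\bar x_j\Big),\qquad D(x)=\sqrt{\frac kn}\,\max_{l\le k}\Big|\sum_{i\in W_l}\chi_ix_i\Big|,
\]
which vanish on constant vectors. In the first case, let $k=1$ and $\Lambda=\rho(m,R)$. In the second case, let $k=m\wedge k(v_n)$ and $\Lambda=\sqrt{m/k}$. We take $T_n=N/D$ with $N=\eps_\alpha N_0/\Lambda$, for a small constant $\eps_\alpha>0$.

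\medskip\noindent\textit{Null hypothesis.} We have $D(\sigma\eta)\eqd\max_ld_l|g_l|$, where $d_l^2=\frac kn\sum_{i\in W_l}\sigma^2(i/n)$, so that (b) follows from Proposition \ref{prop:max}. Further, $\ex[N_0(\sigma\eta)]\le C\,\ex\max_j\sigma_j^*|g_j|$. By part 4 of Proposition \ref{prop:basic}, the level condition, and hence (a), follows for small $\eps_\alpha$ once we show that
\begin{equation}\label{eq:level}
\ex\max_j\sigma_j^{*2}g_j^2\le C\Lambda^2\,\ex[D(\sigma\eta)]^2 .
\end{equation}
The set $I_j'$ from \eqref{eq:half} meets at most two windows, so that some window $W_{l(j)}$ contains at least $n/(5m)$ of its indices. Therefore,
\begin{equation}\label{eq:windows}
\sum_{j:\,l(j)=l}\sigma_j^{*2}\le20\,\frac mk\,d_l^2,\qquad l=1,\dots,k.
\end{equation}

In the first case, the numbers $\nu_j=\sigma_j^{*2}/(20d_1^2)$ satisfy $\sum_j\nu_j\le m$. Since $1\le\sigma_j^*\le R$, \eqref{eq:windows} also gives $20d_1^2\ge1$, so that $\nu_j\le r^2$, for $r=R\wedge\sqrt m$. For every $u>0$,
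\[
\ex\max_j\nu_jg_j^2\le r^2u^2+m\,\ex[g^2\id(|g|>u)]\le r^2u^2+Cme^{-u^2/4},
\]
and $u^2=4\log(em/r^2)$ yields \eqref{eq:level}.

In the second case, we bound the maximum within each window by a sum. This sum is a multiple of a convex combination of the $g_j^2$, so that Jensen's inequality and \eqref{eq:windows} give
\[
\ex\max_j\sigma_j^{*2}g_j^2\le\ex\max_l\sum_{j:\,l(j)=l}\sigma_j^{*2}g_j^2\le20\,\frac mk\,\ex\max_ld_l^2g_l^2 .
\]
By part 1 of Proposition \ref{prop:basic}, this proves \eqref{eq:level}.

\medskip\noindent\textit{Alternative.} For $\sigma\equiv1$ and large $n$, we have $d_l^2\le2$. Hence, $D(\eta)$ and, by \eqref{eq:level}, $N(\eta)$ are of order $\Oc_\pr(\sqrt{\log(2k)})$. Uniformly in $t\in[c,1-c]$, it holds that $\sum_i\mu_t(i/n)=anc\,(1+o(1))$, and $\mu_t$ vanishes on all but at most six cells. Thus,
\[
N(\mu_t)\ge\frac{\eps_\alpha\,a\sqrt{nc}}{C\Lambda}.
\]
By uniform continuity of $h$, the oscillation of $\mu_t$ on each data block is $o(a)$. Therefore, $D(\mu_t)=o(ac\sqrt{nk})$, which is $o(a\sqrt{nc}/\Lambda)$, because $\Lambda\le\sqrt{m/k}$ in both cases. It follows that
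\[
T_n(\mu_t+\eta)\ge\frac{N(\mu_t)-N(\eta)}{D(\mu_t)+D(\eta)}
\]
diverges whenever $a\sqrt{nc}/(\Lambda\sqrt{\log(2k)})\to\infty$. In the first case, this is the assumption. In the second case, the condition reads $\sqrt n\,ac\,\sqrt{k/\log(2k)}\to\infty$. If $k=m$, then $\log(2k)/k\le Cc\log(1/c)$. Otherwise, $k\ge e^{1/(32v_n)}/8$ and $\sqrt{\log(2k)/k}\le Ck^{-1/3}\le Ce^{-1/(96v_n)}$. In both situations, the condition follows from the assumption. \qed

\medskip\noindent\textbf{Proof of Corollary \ref{cor:fixed}.}
Let $f\in\Kc$ vanish for $x>s$. Since $f$ has integral $0$, the Cauchy--Schwarz inequality in $u$ gives, for every constant $\bar\mu$,
\[
\big|\ex[Y_n(f)]\big|\le\sqrt n\int_0^sw(x)\,|\mu(x)-\bar\mu|\diff x .
\]
By Corollary \ref{cor:sheet}, $w$ is integrable, so that $\int_{t-\delta}^{t+\delta}w(x)\diff x=\Oc(\delta)$ as $\delta\to0$, for almost every $t$. With $s=1$, this proves the first part. For the second part, let $\delta_n=\eps(\gamma_n/\sqrt n)^{1/(\kappa+1)}$. For large $n$, and all $f\in\Kc$ that vanish for $x>t+\delta_n$,
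\[
|Y_n(f)|\le D_\sigma+C'\sqrt n\,\delta_n^{\kappa+1}=D_\sigma+C'\eps^{\kappa+1}\gamma_n,
\]
where $C'$ depends only on $w$, $t$ and $\mu$. If $C'\eps^{\kappa+1}\le\frac12$, the right-hand side is at most $\gamma_n$ with probability tending to $1$. \qed

\end{document}
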